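\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{corollary}{\bf Corollary}
\newtheorem{rem}{\bf Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\tmix}{t_{\mathrm{mix}}}
\newcommand{\In}{\mathrm{In}}
\newcommand{\Out}{\mathrm{Out}}
\newcommand{\head}[1]{\vspace{0.05in}\noindent\textbf{\textit{#1:}}}

\begin{document}

\title{The Mixing Time of $k$-LRU under Independent Requests}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The $k$-LRU algorithm filters admissions to a cache of size $m$ through $k-1$ meta-caches. For independent requests over $n$ items, Li, Shakkottai, Lui and Subramanian proved an upper bound on its mixing time that is $n^{O(k^2m^2)}$ under Zipf popularity. We determine this mixing time for every popularity law and every $k\ge2$, up to factors that depend only on $k$ and $m$. For fixed $k,m$ and a Zipf law with exponent $0\le\alpha<1$, its order is $n^{\min\{1+(m-1)\alpha,\,2-2\alpha\}}$, divided by $\ln n$ at the critical point $\alpha=1/(m+1)$. The exponent is thus below $2$ and does not depend on $k$. For fixed $k$ and growing $m$, we determine the mixing time within a factor $O(\ln m)$ under a regularity condition on the popularity tail. The condition holds for Zipf laws when $\alpha>1$ or when $m$ is proportional to $n$.
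\end{abstract}

\section{Introduction}\label{sec:intro}

Much of the content that passes through a cache in a content distribution network is requested too rarely to be worth storing. One remedy is to record the identity of an item in a meta-cache, and to store the item only if it is requested again soon. The $k$-LRU algorithm \cite{martina} places $k-1$ such filters in front of a Least Recently Used (LRU) cache. Filtering tends to raise the long-run hit probability, but it also delays the response to a change in demand. This paper quantifies the delay.

\head{$k$-LRU as a Markov Chain} Under independent requests, the contents of the $k$ lists form a Markov chain. Li, Shakkottai, Lui and Subramanian \cite{li} proposed its mixing time as a measure of learning speed, and bounded it for a general popularity law by a conductance argument. For $n$ items, lists of size $m$ and Zipf$(\alpha)$ popularity with $0<\alpha<1$, their bound is
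\begin{equation}\label{eq:old}
\tmix=O\bigl(n^{(k+1)k(2m-1)m+4(k\alpha-1)m+6}\ln n\bigr),
\end{equation}
where $k$ and $m$ are treated as constants. No lower bound accompanies it, which leaves open whether each additional filter costs a further power of $n$.

\head{Main Contributions} Let $p_1\ge\dots\ge p_n>0$ be the request probabilities. For $k\ge2$ and $n>m$, we prove in Theorem~\ref{thm:main} that
\begin{equation}\label{eq:new}
\tmix\asymp\Bigl(\sum_{i\ge m}p_i\Bigr)\max_{1\le j\le m}\frac{p_j^{\,m-j}}{\sum_{i\ge j}p_i^{\,m-j+2}},
\end{equation}
with constants that depend only on $k$ and $m$. Hence the filters after the first do not change the order in $n$. For example, at $(k,m,\alpha)=(2,4,0.8)$ the bound \eqref{eq:old} is $O(n^{183.6}\ln n)$, while the true order is $n^{0.4}$.

For fixed $k$ and $m$, the formula shows a phase transition at Zipf exponent $1/(m+1)$. It also shows that the largest possible slowdown relative to LRU is $\Theta(n^{2m/(m+1)})$. Since its constants depend on $m$, we treat growing caches separately in Theorem~\ref{thm:large}. For fixed $k$ and under a tail regularity condition, the mixing time lies between constant multiples of $1/p_m$ and $\ln(2m)/p_m$.

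Our proofs do not use the stationary distribution. We follow a weighted count of the items in the second list. One function of the state controls the rate at which weight leaves this list, the rate at which popular items are evicted, and the rate at which two coupled caches make progress toward agreement. Balancing inflow against outflow then gives both bounds in \eqref{eq:new}.

\head{Related Work} The closest work is \cite{li}, and we know of no later improvement of its $k$-LRU bound; see \cite{survey} for a survey. Convergence of the move-to-front chain, which underlies the case $k=1$, was analyzed by Fill \cite{fill} and Jonasson \cite{jonasson}. Coester \cite{coester} proved polynomial mixing of the transposition rule when all probabilities are at least inverse polynomial. For $k$-LRU, characteristic time approximations appear in \cite{martina}, and Gast and Van Houdt \cite{gast} study limiting differential equations for the transient hit probability.

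We borrow several standard ideas: the inclusion property of LRU lists \cite{mattson}, interpolation through adjacent states as in path coupling \cite{bubley}, and the tracking of a discrepancy as a second-class particle \cite{liggett}. Describing a state through the last requests for its items follows Hendricks \cite{hendricks} and \cite{li}.

\head{Paper Organization} Section~\ref{sec:prelim} defines the model. Section~\ref{sec:tools} estimates admissions and evictions, and Section~\ref{sec:mixing} derives the mixing times. Section~\ref{sec:conclusion} records what remains open. The appendices prove the corollaries and the result for growing caches.

\section{Preliminaries}\label{sec:prelim}

\head{Traffic Model} The library is $[n]=\{1,\dots,n\}$. Requests arrive independently at times $1,2,\dots$, and each is for item $i$ with probability $p_i$, called its popularity.

\head{Popularity Law} We assume only $p_1\ge\dots\ge p_n>0$. The Zipf$(\alpha)$ law, $\alpha\ge0$, has $p_i$ proportional to $i^{-\alpha}$.

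\head{Caching Algorithm} A \emph{list} is a sequence of distinct items of fixed length, and $L(t)$ denotes list $L$ after request $t$. When a list \emph{accepts} a request, the item moves to its front. If the item was absent, this is an \emph{insertion} and the last item is \emph{evicted}. In a list of length zero, the inserted item is itself evicted. We say that $L$ is \emph{fed by} $L'$ if it accepts exactly those requests whose item is in $L\cup L'$ just before the request.

The state of $k$-LRU consists of lists $L_1,\dots,L_k$ of length $m<n$, called levels. The list $L_1$ accepts every request, and $L_l$ is fed by $L_{l-1}$ for $l\ge2$. We use two deterministic facts.
\begin{itemize}
\item[(P1)] An item accepted by a list of length $r$ stays there at least until the list has accepted $r$ distinct other items. Once the list has accepted $r$ distinct items, it is determined by the sequence of accepted requests.
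\item[(P2)] If $Z$ is a sublist (subsequence) of $X$ and both are fed by the same list, then $Z$ remains a sublist of $X$.
\end{itemize}
To check (P2), note that a request ignored by $Z$ can only move an item of $X\setminus Z$. A request accepted by $Z$ is accepted by $X$. If $X$ then evicts an item of $Z$, that item is last in $Z$ and is evicted from $Z$ too.

\head{Mixing Time} Let $P$ be the transition matrix of $(L_1,\dots,L_k)$ and $\pi$ its stationary distribution, which is unique by the coupling below. Set
\[
\tmix(\epsilon)=\min\bigl\{t:\max_x\|P^t(x,\cdot)-\pi\|_{TV}\le\epsilon\bigr\},\qquad \tmix=\tmix(1/4).
\]
Our upper bounds therefore also hold for the convention $\epsilon=1/2$ of \cite{li}.

\head{Notation} Put
\begin{equation}\label{eq:notation}
q=\sum_{i\ge m}p_i,\quad a_i=\frac{p_i^2}{q},\quad A=\sum_{i\ge m}a_i,\quad
\lambda_j=\sum_{i\ge j}a_i\Bigl(\frac{p_i}{p_j}\Bigr)^{m-j},\quad \lambda=\min_{1\le j\le m}\lambda_j .
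\end{equation}
The right side of \eqref{eq:new} is $1/\lambda$, and $\lambda\le\lambda_m=A\le p_m\le q$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $k,m$ and may change between occurrences.

\section{Admissions and Evictions}\label{sec:tools}

\subsection{Flagged Requests and Races}

Call a request \emph{flagged} if it finds its item in $L_1$. Call an interval $(s,t)$ \emph{short} if fewer than $m$ distinct items are requested strictly between $s$ and $t$. A repeated request for an item is flagged exactly when the interval since its previous request is short.

Until $m$ distinct items have been seen, each request is for a new item with probability at least $q$. Seeing $m$ distinct items thus takes at most $m/q$ steps on average. Given the history up to time $s$, it follows that
\begin{equation}\label{eq:short}
\E\,\#\{t>s:\ (s,t)\text{ is short and request $t$ is for } i\}\le mp_i/q .
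\end{equation}

\begin{lemma}\label{lem:flag}
The first request for $i$ is flagged with probability at most $f_i=(mp_i/q)1_{\{i\in L_1(0)\}}$. The expected number of flagged requests for $i$ up to a stopping time $\sigma$ is at most $ma_i\E\sigma+f_i$.
\end{lemma}
\begin{IEEEproof}
Apply \eqref{eq:short} at time $0$ and at each request for $i$ up to $\sigma$. There are $p_i\E\sigma$ such requests on average.
\end{IEEEproof}

A \emph{race for $u$ at rate} $\nu\in(0,1]$ is defined as follows. Certain requests for items other than $u$ are declared \emph{forbidden}, by a rule that may depend on the past. Let $\sigma$ be the earliest of the first request for $u$, the first forbidden request, and time $\lceil1/\nu\rceil$. The race is won if request $\sigma$ is for $u$.

\begin{lemma}\label{lem:race}
If request $\sigma$ is forbidden with probability at most $K\nu\E\sigma+1/2$, then the race is won with probability at least $\min\{1,p_u/\nu\}/(2K+4)$. In particular, this holds if the forbidden items have total popularity at most $K\nu$ at every step.
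\end{lemma}
\begin{IEEEproof}
The winning probability is $p_u\E\sigma$, and $\PP(\sigma=\lceil1/\nu\rceil)\le\nu\E\sigma$. Adding the three outcomes gives $1/2\le(p_u+(K+1)\nu)\E\sigma$.
\end{IEEEproof}

When races or other stages are run in succession, their conditional success probabilities multiply, by the strong Markov property.

\subsection{An Auxiliary List}\label{sec:aux}

Fix $j\in[m]$, write $\rho=p_j$ and $d=m-j$, and call the items $i\ge j$ \emph{outer}. For the rest of this section assume
\begin{equation}\label{eq:small}
\rho\le\eta q,\qquad\text{where }0<\eta\le 1/(16m^2).
\end{equation}
Constants do not depend on $\eta$. The outer items have total popularity between $q$ and $2q$, and
\begin{equation}\label{eq:outer}
A\le A_j:=\sum_{i\ge j}a_i\le\min\{2\rho,\ A+da_j\},\qquad \sum_{i\ge j}f_i\le m^2\eta .
\end{equation}
Let $\zeta_0$ be the first time that an outer item is flagged on its first request. Then $\PP(\zeta_0<\infty)\le m^2\eta$.

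Two successive outer requests for the same item form a \emph{double}. The second is flagged, because only items of $[j-1]$ are requested between them. The items named by the outer requests are i.i.d.\ and independent of the times of those requests. We will sometimes assume
\begin{equation}\label{eq:spread}
a_j\le A/(6m).
\end{equation}
Then $A_j\le2A$, and any set $S$ of at most $3m$ outer items has $\sum_{i\in S}a_i\le A/2$. Consequently
\begin{equation}\label{eq:double}
\frac{A}{8q}\le\PP(\text{the next two outer requests form a double for an item outside }S)\le\frac{2A}{q}.
\end{equation}

Let $H$ be either $[j-1]$ or $[j]$. Let $D$ be a list of $d$ items outside $H$ that ignores requests for $H$ and is otherwise fed by $L_1$. Let $Z$ be a list fed by $L_1$ that initially consists of $H$, in any order, followed by $D(0)$. Write $\zeta_1$ for the first time that $Z$ evicts an item of $H$. Before $\zeta_1$ we have $Z\setminus H=D$ as lists.

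Give each outer item the weight $g(v)=(p_v/\rho)^d\le1$, so that $\lambda_j=\sum_{v\ge j}a_vg(v)$. Let $\In(t)$ and $\Out(t)$ be the total weights inserted into and evicted from $D$ up to time $t$. They satisfy
\begin{equation}\label{eq:balance}
\In(t)-\Out(t)=\sum_{v\in D(t)}g(v)-\sum_{v\in D(0)}g(v).
\end{equation}
The function that controls these flows, and its expected sum over time, are
\[
\Psi(D)=A_j\prod_{v\in D}\frac{p_v+A_j}{\rho},\qquad J(T)=\E\sum_{0\le s<T}\Psi(D(s)).
\]

\begin{lemma}\label{lem:evict}
For every bounded stopping time $T\le\zeta_0$,
\[
\PP(\zeta_1\le T,\ \zeta_1<\zeta_0)\le CJ(T),\qquad \E\,\Out(T)\le d+1+CJ(T).
\]
\end{lemma}
\begin{IEEEproof}
Discard an eviction from $D$ at time $\zeta_0$, and the evictions from $D$ of items not yet requested. Their total weight is at most $d+1$. Consider any other eviction from $D$, or the eviction from $Z$ at time $\zeta_1$, occurring at a time $t\le T$ with $t<\zeta_0$. Let $u$ be the evicted item. Let $V$ consist of $D(t-1)$ and the item requested at $t$, so $|V|=d+1$.

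Since $u$ was last in its list, every item of $V$ has been requested in $[1,t]$. Moreover, if $s'$ is the earliest of their last requests, then $u$ is not requested in $(s',t]$. For $u\in H$ this uses the fact that $H$ starts at the front of $Z$.

\emph{Marking.} Mark these $d+1$ last requests and call all items of $V$ old. To make an item \emph{new}, replace its mark by two marks: its last insertion into $D$ up to $t$, and the request for it that precedes this insertion. The latter exists because $t<\zeta_0$, and the interval between the two marks is short.

First make the item requested at $t$ new. Then, with $t_1$ denoting the current earliest mark, make an old item new whenever it is absent from $D(t_1-1)$. The last insertion of such an item is at time $t_1$ or later. So whenever $t_1$ decreases, the added stretch lies between the two marks of a new item. At the end:
\begin{itemize}
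\item the set $O$ of old items is contained in $D(t_1-1)$, and the last mark is at $t$;
\item each gap between consecutive marks either lies between the two marks of a new item, and so is short, or lies in $[s',t]$, and so contains no request for $u$.
\end{itemize}

\emph{Counting.} Condition on the history up to $s=t_1-1<T$. Fix $u$ and the sequence of marked items; this sequence determines which gaps are of the first kind. We bound the expected number of placements of the marks, one mark at a time.

A first mark for $v$ contributes $p_v$. A later mark for $v$ contributes at most $mp_v/q$ after a short gap, by \eqref{eq:short}. After a gap free of $u$ it contributes at most $p_v\sum_{r\ge0}(1-p_u)^r=p_v/p_u$. Both factors are at most $mp_v/\nu$, where $\nu=\min\{p_u,\rho\}$. The second mark of a new item always follows a short gap, and there are exactly $d$ other gaps. The expected number of placements is therefore at most
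\[
m^{2d+1}\nu^{-d}\prod_{v\in O}p_v\prod_{v\in V\setminus O}a_v .
\]
Multiply by $(\nu/\rho)^d$, which is $g(u)$ for $u\in V$ and $1$ for $u\in H$. Sum over the boundedly many orderings and choices of $u\in V\cup H$, over the new items, and over $O\subseteq D(s)$. The result is at most
\[
C\rho^{-d}\sum_{O\subseteq D(s)}A_j^{\,d+1-|O|}\prod_{v\in O}p_v=C\Psi(D(s)).
\]
Summing over $s<T$ proves both bounds.
\end{IEEEproof}

\begin{lemma}\label{lem:inflow}
Let $H=[j-1]$, and let $T$ be a bounded stopping time with $j\notin D(s)$ for all $s<T$. Then $\lambda_j\E T\le C(\E\,\Out(T)+1)$.
\end{lemma}
\begin{IEEEproof}
Give time $s<T$ the score $g(v)$ if request $s+1$ begins a double for an item $v\notin D(s)$. The term $v=j$ is the largest in $\lambda_j$, so omitting $d$ other terms leaves at least $\lambda_j/m$. The expected total score is thus at least $\lambda_j\E T/(2m)$.

One of the two requests in a scoring double inserts its item into $D$. Each insertion belongs to at most two doubles, and at most one scoring double ends after $T$. By \eqref{eq:balance}, the total score is at most $2\In(T)+1\le2\Out(T)+2d+1$.
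\end{IEEEproof}

The next lemma supplies the lower bounds that match Lemma~\ref{lem:evict}.

\begin{lemma}\label{lem:flush}
Assume \eqref{eq:spread}. Let $A\le\nu\le\rho$, and let $R\subseteq D(0)$ consist of items of popularity at most $\nu$. Until $D$ has accepted $|R|+1$ distinct items, let requests for a set $F$ of at most two outer items, each of popularity at most $\nu$, be forbidden. Suppose that $F$ is determined by the past, is disjoint from $R\cap D$, and changes only when $D$ accepts an item for the first time. Then, with probability at least
\[
c\,\frac{A}{\nu}\prod_{v\in R}\frac{p_v+A}{\nu},
\]
$D$ accepts $|R|+1$ distinct items within $C/\nu$ steps and without a forbidden request.
\end{lemma}
\begin{IEEEproof}
Let $b_1\ge\dots\ge b_{|R|}$ be the popularities in $R$, and put $b_{|R|+1}=0$. Suppose the set $B$ of accepted items has just reached size $r\le|R|$. It suffices to show that $B$ grows within $C/\nu$ steps, before a forbidden request, with probability at least $c\max\{b_{r+1},A\}/\nu$. The set $F$ is constant during this stage.

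By (P1), no item has been evicted after joining $B$. Each item of $B$ has therefore caused at most one member of $R$ to be requested or evicted for the first time. If $r<|R|$, some $u\in(R\cap D)\setminus B$ thus has $p_u\ge b_{r+1}$. A race for $u$ at rate $\nu$ against the current $F$ is won with probability at least $cb_{r+1}/\nu$. If it is won, $B$ has grown by its end, since even an eviction of $u$ enlarges $B$.

For the other bound, split the next $2N$ outer requests into pairs, where $N=\lceil q/\nu\rceil$. Call a pair good if it is a double for an item outside $B\cup F\cup\{j\}$. By \eqref{eq:double}, a pair is good with probability at least $A/(8q)$. It is good or contains an item of $F$ with probability at most $6\nu/q\le3/8$. Hence a good pair occurs before any request for $F$ with probability at least
\[
N\frac{A}{8q}\Bigl(1-\frac{6\nu}{q}\Bigr)^N\ge \frac{cA}{\nu}.
\]
Independently, the $2N$ requests take at most $8/\nu$ steps with probability at least $1/2$. By the end of a good pair, $B$ has grown.
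\end{IEEEproof}

\section{Analysis of Mixing Time}\label{sec:mixing}

\begin{theorem}\label{thm:main}
For every $k\ge2$ and $m\ge1$ there are constants $c,C>0$ such that, for every $n>m$ and every popularity law, $k$-LRU satisfies
\[
c/\lambda\le\tmix\le C/\lambda,
\]
with $\lambda$ as in \eqref{eq:notation}. Moreover, $\tmix(\epsilon)\le C\lambda^{-1}\ln(2/\epsilon)$ for $0<\epsilon<1$.
\end{theorem}

\subsection{Upper Bound}

Drive two copies of $k$-LRU by the same requests. Once their first $l-1$ levels agree, these levels agree forever. Suppose this is the case for some $l\ge2$, and let $X,Y$ be their level-$l$ lists. Suppose also that a list $Z$ of length $m-1$, fed by $L_1$, is a sublist of level $2$ in both copies. This is a restriction only when $l=2$, and it persists by (P2).

For $0\le j\le m$, let $G_j$ be the following condition: either $X=Y$, or $[j]$ is contained in level $2$ of both copies and, if $j<m$, also in $Z$. Let $\tau_j$ be the first time that $G_j$ holds. We will pass from $G_0$, which always holds, to $G_m$.

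Fix $j\ge1$, take $H=[j-1]$ and $\eta=1/(16m^2)$, and use the notation of Section~\ref{sec:aux}. To \emph{refresh} $H$ is to win a race at rate $\rho$ for each of its items in turn, forbidding requests for outer items that are in any level of either copy. A refresh takes at most $C/\rho$ steps and succeeds with probability at least $c$. If $H\subseteq Z$, it moves $H$ to the front of $Z$ and leaves $Z\setminus H$ unchanged.

\begin{lemma}\label{lem:hazard}
Assume \eqref{eq:small}. There is a positive integer $\Delta\le C/A$ such that, from every configuration with $H\subseteq Z$,
\[
\PP(\tau_j\le\Delta)\ge c\Delta\Psi(D),\qquad D=Z\setminus H .
\]
\end{lemma}
\begin{IEEEproof}
In each case we first refresh $H$.

\emph{Case 1: \eqref{eq:spread} fails.} By \eqref{eq:outer}, $\Psi(D)\le3^dA_j\le Ca_j$. Run a race for $j$ at rate $\rho$, forbidding the other outer items that are in any level. After it is won, with probability at least $\rho/(4q)$ the next outer request comes within $2/q$ steps and is for $j$. Then $Z$ and both level-$2$ lists have accepted all of $[j]$ and nothing else, so $G_j$ holds. The total probability is at least $ca_j/\rho$. Take $\Delta=\lceil C/\rho\rceil$.

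\emph{Case 2: \eqref{eq:spread} holds and $l=2$.} Apply Lemma~\ref{lem:flush} with $R=D$, $\nu=\rho$ and $F=(X\cup Y)\setminus Z$. Before $D$ has accepted $d+1$ distinct items, (P1) keeps $H$ and every accepted item in $Z$. Hence $F$ consists of outer items and changes only at first acceptances, as required. On success, $X$ and $Y$ have accepted the same requests, involving $m$ distinct items, so $X=Y$. The probability is at least $c\Psi(D)/\rho$. Again take $\Delta=\lceil C/\rho\rceil$.

\emph{Case 3: \eqref{eq:spread} holds and $l\ge3$.} We fill $L_{l-1}$ with items at least comparable in popularity to those of $D$, and then request them in quick succession. Let $b_1\ge\dots\ge b_d$ be the popularities in the initial $D$. Let $B$ be the set of items that have been requested while in $L_1\cup\dots\cup L_{l-1}$, so that $B=H$ after the refresh. Put
\[
U=(L_2\cup\dots\cup L_{l-1})\setminus B,\qquad \mu=\max\bigl(\{A\}\cup\{p_v:v\in U\}\bigr)\le\rho .
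\]
The set $B$ consists exactly of the items accepted by at least one of the levels $2,\dots,l-1$. Thus $U$ and $\mu$ can only decrease. While $|B|\le m$, none of these levels evicts an item that it has accepted.

(a) \emph{Filling $B$.} While $|B|<m$, end a round whenever $B$ or $U$ changes. There are at most $(k+1)m$ rounds. The length $\sigma$ of a round satisfies $\E\sigma\le16/\mu$. Indeed, the round is ended by any request for $U$, and by any double for an item outside $B$, to which \eqref{eq:double} applies.

Let $\theta=1/(64(k+2)m)$. The outer items with $p_v<\theta\mu$ have $\sum a_v\le2\theta\mu$. An item joins $B$ either from $U$ or by a flagged request. By Lemma~\ref{lem:flag}, the probability that the round adds an item with $p_v<\theta\mu$ is at most
\[
(km+2m)\theta\mu\,\E\sigma+m^2\eta\le1/2 .
\]
Also $\PP(\sigma>64/A)\le1/4$. So with probability at least $c$, within $C/A$ steps we reach $B=H\cup\{v_1,\dots,v_{d+1}\}$, where the $v_r$ are numbered in order of joining and each had $p_{v_r}\ge\theta\mu$ just before it joined.

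Each of $v_1,\dots,v_{r-1}$ causes at most one item of the initial $D$ to be requested or evicted from $L_2$ for the first time. For $r\le d$, the set $U$ therefore contains an item of popularity at least $b_r$ just before $v_r$ joins. Hence
\begin{equation}\label{eq:dominate}
p_{v_r}\ge\theta\max\{A,b_r\},\qquad 1\le r\le d .
\end{equation}

(b) \emph{Moving $B$ to level $l-1$.} Fix $\mu$ at its present value. Every item of $B$ has popularity at least $\theta\mu$. Run $k$ races for each item of $B$ and then one more for $v_{d+1}$, all at rate $\mu$, forbidding requests that would enlarge $B$. By Lemma~\ref{lem:flag}, a race ends in a forbidden request with probability at most $(km\mu+mA_j)\E\sigma+m^2\eta$, and $A_j\le2\mu$. By Lemma~\ref{lem:race}, all races are won within $C/A$ steps with probability at least $c$. Each request for an item of $B$ gets it accepted one level higher, until it reaches level $l-1$. Thus $L_{l-1}$ holds exactly $B$ before the last race.

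(c) \emph{Merging $X$ and $Y$.} Now race at rate $\rho$ for each item of $B\setminus\{v_{d+1}\}$, forbidding the items outside $B$ that are in any level of either copy. These items are outer. By \eqref{eq:dominate}, all races are won with probability at least $c\prod_{r\le d}(p_{v_r}/\rho)\ge c\Psi(D)/A$. From the last request of (b) onward, $X$ and $Y$ have then accepted exactly the requests for $B$, so $X=Y$. Take $\Delta=\lceil C/A\rceil$.
\end{IEEEproof}

\begin{lemma}\label{lem:phase}
For each $j\in[m]$, from any configuration satisfying $G_{j-1}$ we have $\PP(\tau_j\le C/\lambda)\ge c$.
\end{lemma}
\begin{IEEEproof}
If \eqref{eq:small} fails, the items outside $[j]$ have total popularity at most $(m+1/\eta)\rho$. Forbid all of them and run two races at rate $\rho$ for each item of $[j]$. Winning these races establishes $G_j$, because the second requests are flagged. This suffices, as $\rho\ge\lambda$.

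Now assume \eqref{eq:small} and $X\ne Y$. Refresh $H$ and restart the clock, so that $Z$ and $D$ are as in Section~\ref{sec:aux}. For an integer $t_0$, put
\[
T=\min\{\tau_j,\zeta_0,\zeta_1,t_0\},\qquad \gamma=\PP(\tau_j\le t_0+\Delta).
\]
For $s<T$ we have $H\subseteq Z(s)$ and $j\notin D(s)$. Applying Lemma~\ref{lem:hazard} at each such time gives
\[
c\Delta J(T)\le\E\,\#\{s<T:\tau_j\le s+\Delta\}\le\Delta\gamma,
\]
where the last step uses $T\le\min\{\tau_j,t_0\}$. Thus $J(T)\le C\gamma\le C$. By Lemmas~\ref{lem:evict} and~\ref{lem:inflow}, $\lambda_j\E T\le C_1$ for a constant $C_1$ independent of $t_0$. Choose $t_0=\lceil4C_1/\lambda_j\rceil$, so that $\PP(T=t_0)\le1/4$. Adding the four ways in which $T$ can occur, and using Lemma~\ref{lem:evict} again, we obtain
\[
1\le\gamma+m^2\eta+C\gamma+1/4 .
\]
Hence $\gamma\ge c$, while $t_0+\Delta\le C/\lambda$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of the upper bound in Theorem~\ref{thm:main}]
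By Lemma~\ref{lem:phase}, $G_m$ is reached within $C/\lambda$ steps with probability at least $c$. If $X\ne Y$ at that time, level $2$ holds $[m]$ in both copies. Race at rate $p_m$ for $1,\dots,m$ in turn, $k$ times over, forbidding the items outside $[m]$ that are in any level. All races are won with probability at least $c$. After $k-1$ passes, levels $2,\dots,k$ all hold $[m]$, and the last pass makes $X=Y$. This argument applies from every configuration, so by repetition $X$ and $Y$ merge in expected time at most $C/\lambda$.

To remove the restriction for $l=2$, let $X_0=X$, and obtain $X_r$ by making $X_{r-1}$ accept the $r$-th item from the end of $Y$. Then $X_m=Y$, and consecutive lists share a sublist of length $m-1$. Feed all of them by $L_1$ and add the $m$ expected merging times.

Level $1$ merges in expected time at most $m/q\le m/\lambda$. Proceeding level by level, any two copies merge in expected time at most $C/\lambda$. By Markov's inequality and repetition, they remain different after $r\lceil 2C/\lambda\rceil$ steps with probability at most $2^{-r}$. The distance to stationarity is at most the largest such probability over pairs of initial states \cite{lpw}.
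\end{IEEEproof}

\subsection{Lower Bound}

\begin{IEEEproof}[Proof of the lower bound in Theorem~\ref{thm:main}]
If the probabilities of an event at time $t$ under two initial states differ by more than $1/2$, then $\tmix>t$. We use initial states whose $k$ lists are equal. These are recurrent, since requesting the items of such a list in reverse order $k$ times produces the state from any other.

First let the lists hold $[m-1]\cup\{b\}$, where $b$ is $m$ or $m+1$. By Lemma~\ref{lem:flag}, the set in $L_2$ changes by time $t$ with probability at most $mAt$. Thus $\tmix\ge c/A$. It remains to prove $\tmix\ge c/\lambda_j$ when $j<m$ and $\lambda_j\le\eta A$, where $\eta\le1/(16m^2)$ is a constant chosen below. In this case $\rho^2/q=a_j\le\eta A\le\eta\rho$, so \eqref{eq:small} and \eqref{eq:spread} hold.

Take $H=[j]$ and $Z=L_2$. Let every list initially consist of $H$ followed by the $d$ least popular items, which form $D(0)$. Lemma~\ref{lem:evict} with $T=\min\{t,\zeta_0\}$ gives
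\begin{equation}\label{eq:lose}
\PP(j\notin L_2(t))\le m^2\eta+CJ(t).
\end{equation}

To bound $J(t)$, let $u$ be the most popular item of $D(s)$. The items $i\ge m$ with $p_i<A/2$ contribute at most $A/2$ to $A$, so $\lambda_j\ge(A/2)(A/(2\rho))^d$. If $p_u<A$, it follows that $\Psi(D(s))\le C\lambda_j$. If $p_u\ge A$, apply Lemma~\ref{lem:flush} at time $s$ with $R=D(s)\setminus\{u\}$, $F=\{u\}$ and $\nu=p_u$. It shows that $u$ is evicted from $D$ within $C/p_u$ steps with conditional probability at least
\[
\frac{cA}{p_u^{\,d}}\prod_{v\in R}(p_v+A)\ge\frac{c\,\Psi(D(s))}{p_u\,g(u)} .
\]
A given eviction of $u$ is counted in this way by at most $C/p_u$ times $s$. Summing over $s<t$ yields
\begin{equation}\label{eq:Jout}
J(t)\le C\lambda_jt+C\,\E\,\Out(t+C/A).
\end{equation}

The items $i\ge m$ outside $D(0)$ have $\sum a_i\ge A/2$, and each is at least as popular as every $v\in D(0)$. Hence $\lambda_j\ge g(v)A/2$, so $g(v)\le2\eta$ on $D(0)$. By \eqref{eq:balance} and Lemma~\ref{lem:flag},
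\[
\E\,\Out(t+C/A)\le2d\eta+m\lambda_j(t+C/A)+m^2\eta\le C(\lambda_jt+\eta).
\]
Together with \eqref{eq:lose} and \eqref{eq:Jout}, this gives $\PP(j\notin L_2(t))\le C(\lambda_jt+\eta)$, with $C$ independent of $\eta$.

From an initial state that does not contain $j$, Lemma~\ref{lem:flag} gives $\PP(j\in L_2(t))\le ma_jt\le m\lambda_jt$. For a small enough constant $\eta$ and all $t\le c/\lambda_j$, both probabilities are at most $1/8$. Hence $\tmix\ge c/\lambda_j$.
\end{IEEEproof}

\subsection{Zipf Popularity and Comparison with LRU}

The two corollaries below are proved in Appendix~\ref{app:cor}.

\begin{corollary}\label{cor:zipf}
Fix $k\ge2$, $m\ge1$ and $\alpha\ge0$. Under Zipf$(\alpha)$ popularity, as $n\to\infty$,
\[
\tmix\asymp
\begin{cases}
n^{1+(m-1)\alpha}, & 0\le\alpha<1/(m+1),\\
n^{2m/(m+1)}/\ln n, & \alpha=1/(m+1),\\
n^{2-2\alpha}, & 1/(m+1)<\alpha<1,\\
(\ln n)^2, & \alpha=1,\\
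1, & \alpha>1.
\end{cases}
\]
\end{corollary}

\begin{rem}
The two powers of $n$ have a simple interpretation. The most popular item waits about $p_1^{-2}\asymp n^{2-2\alpha}$ steps for admission to $L_2$. For small $\alpha$, some item is admitted about every $n$ steps. The admission evicts item $1$ only if the other $m-1$ residents have all been requested more recently, which has probability about $n^{-(m-1)\alpha}$. The initial status of item $1$ is forgotten on the shorter of the two resulting time scales.
\end{rem}

\begin{corollary}\label{cor:slow}
Fix $k\ge2$ and $m\ge1$. The supremum, over popularity laws on $n$ items, of the ratio of the mixing time of $k$-LRU to that of LRU is $\Theta(n^{2m/(m+1)})$.
\end{corollary}

\begin{rem}
The simulations in \cite{li} show slower convergence as $k$ increases. For fixed $k\ge2$ and $m$, Theorem~\ref{thm:main} confines the ratio between the mixing times of $k$-LRU and $2$-LRU to a constant factor, uniformly in the library size and the popularity law.
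\end{rem}

\subsection{Mixing Time of Growing Caches}

\begin{theorem}\label{thm:large}
Let $k\ge2$, $\kappa\ge1$ and $1\le m<n$, and suppose that
\begin{equation}\label{eq:regular}
\sum_{i>m/2}p_i\le\kappa\,m\,p_{\min\{n,2m\}} .
\end{equation}
Then $c/p_m\le\tmix\le C\ln(2m)/p_m$, where $c$ and $C$ depend only on $k$ and $\kappa$.
\end{theorem}

The proof is in Appendix~\ref{app:large}. For Zipf$(\alpha)$ with $\alpha>1$, condition \eqref{eq:regular} holds with $\kappa$ depending only on $\alpha$. For fixed $k$, the mixing time is then $\Omega(m^\alpha)$ and $O(m^\alpha\ln(2m))$, uniformly in $n>m$. For any $\alpha\ge0$ and $m\ge\delta n$, the condition holds with $\kappa=4^\alpha/\delta$. If $\alpha<1$ and $k,\delta$ are fixed, the mixing time is then $\Omega(n)$ and $O(n\ln n)$.

\section{Conclusion}\label{sec:conclusion}

For independent requests and fixed $k\ge2$ and $m$, we have found the order of the mixing time of $k$-LRU under every popularity law. The first filter can cost a power of $n$, whereas further filters cost only a constant factor. We have not determined the best dependence of that factor on $k$. For growing caches, a logarithmic gap remains in Theorem~\ref{thm:large}, and the Zipf regime $\alpha\le1$, $1\ll m\ll n$ is open.

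\appendices
\section{Proofs of the Corollaries}\label{app:cor}

\begin{IEEEproof}[Proof of Corollary~\ref{cor:zipf}]
Write $h_\beta=\sum_{i\le n}i^{-\beta}$. For fixed $m$ we have $q\asymp1$ and $p_j\asymp1/h_\alpha$ for $j\le m$. Therefore $1/\lambda_j\asymp h_\alpha^2/h_{(m-j+2)\alpha}$. The last expression is largest at $j=1$, so $\tmix\asymp h_\alpha^2/h_{(m+1)\alpha}$. Finally, $h_\beta$ has order $n^{1-\beta}$, $\ln n$ or $1$ according as $\beta<1$, $\beta=1$ or $\beta>1$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary~\ref{cor:slow}]
LRU has mixing time of order $1/q$. Indeed, two copies merge in expected time at most $m/q$, while caches holding $[m]$ and $[m-1]\cup\{m+1\}$ keep these sets until an item $i\ge m$ is requested.

Put $z=p_j/q$ and $d=m-j$. Convexity gives $\sum_{i\ge m}p_i^{d+2}\ge q^{d+2}/n^{d+1}$. Comparing $z$ with $n^{-(d+1)/(d+2)}$, we get
\[
\lambda_j/q\ge\max\{z^2,\ n^{-(d+1)}z^{-d}\}\ge n^{-2(d+1)/(d+2)}\ge n^{-2m/(m+1)} .
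\]
For the reverse bound, take $p_1=n^{-m/(m+1)}$ and all other probabilities equal. Then $q\asymp1$ and $\sum_ip_i^{m+1}\asymp n^{-m}$, so $1/\lambda_1\asymp n^{2m/(m+1)}$.
\end{IEEEproof}

\section{Mixing Time of Growing Caches}\label{app:large}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:large}]
Constants now depend only on $k$ and $\kappa$. Since $p_m\ge\lambda\ge a_m\ge p_m/(\kappa m)$, Theorem~\ref{thm:main} covers bounded $m$, and we may assume that $m$ is large. Put $W=m/\sum_{i>m/2}p_i\ge m$. Then
\[
1/\kappa\le Wp_{\min\{n,2m\}}\le Wp_m\le2 .
\]

Let $\chi$ be the first time by which some block of at most $W/4$ consecutive requests has contained $m-1$ distinct items. Such a block has at least $m/2-1$ requests for items $i>m/2$. For any constant $K$, every such block in $[0,KW]$ lies in one of a bounded number of fixed intervals of length $W/3$. In each of these, the number of requests for items $i>m/2$ is binomial with mean at most $m/3+1$. Chebyshev's inequality gives
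\begin{equation}\label{eq:chi}
\PP(\chi\le KW)=O_K(1/m).
\end{equation}

\emph{Lower bound.} Let $L_1$ begin with $(m,m+1)$ or with $(m+1,m)$. For $t\le W/32$, with probability at least $7/8-O(1/m)$ neither item is requested and $\chi>t$. Both items are then still in $L_1$ in their initial order, so $\tmix>t$.

\emph{Upper bound.} Suppose two copies agree below level $l$, where $1\le l\le k$. Call a request \emph{eligible} if it finds its item in $L_{l-1}$; for $l=1$ all requests are eligible. By (P1), before $\chi$ the last of any $k$ requests for one item within $W/4$ steps is eligible. By \eqref{eq:chi}, from any state each item $i\le\min\{n,2m\}$ therefore has an eligible request within $W/4$ steps with probability at least $c$. Its expected wait for one is at most $MW$, for a constant $M\ge1$.

Suppose first that the level-$l$ lists $X,Y$ share a sublist $Z$ of length $m-1$, updated by the same rule. Let $x\in X\setminus Z$ and $y\in Y\setminus Z$ be their current \emph{extra} items, and let $\tau$ be their merging time. Call a list \emph{ripe} if its extra item is last. The update rule gives the following facts, which are symmetric in $X$ and $Y$.
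\begin{itemize}
\item An eligible request for $x$ makes $X$ ripe. A ripe $X$ becomes unripe only through a request for $x$. That item remains its extra item for as long as $X$ stays unripe, as does the extra item of an initially unripe $X$.
\item If $X$ is ripe, an eligible request for $y$ makes both lists equal to $(y,Z)$. If both lists are ripe, any insertion into $Z$ makes them equal.
\end{itemize}
Put $\beta=1/(64M\kappa)$ and call item $i$ \emph{warm} if $p_i\ge\beta/W$. Forbid requests for extra items that are not warm; they have probability at most $2\beta/W$ per step. We show that $\PP(\min\{\tau,\chi\}\le CW)\ge c$ in three steps, declaring success at once if $\tau$ or $\chi$ occurs.

\emph{Step 1: each list is ripe or has a warm extra item.} If $n\le2m$, all items are warm. Otherwise wait $8MW$ steps. The expected number of items of $[2m]$ without an eligible request is at most $m/4$. So with probability at least $1/2$, at least $m$ items have eligible requests and no request is forbidden. On this event, an unripe list whose extra item is not warm would have held that item throughout without a request for it, while accepting $m$ other items. This is impossible. The property obtained persists until a forbidden request.

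\emph{Step 2: one list is ripe, and the other has a warm, recently requested extra item.} Let $\nu=20k/W$, so that $k\lceil1/\nu\rceil\le W/16$ for large $m$. If $X$ is unripe, race repeatedly for $x$ at rate $\nu$, stopping as soon as $X$ is ripe. At most $k$ wins are needed. Then do the same for $Y$. By Lemma~\ref{lem:race}, all this succeeds with probability at least $c$. Now $Y$ is ripe, and either $X$ is ripe or its extra item is warm and was requested in the last $W/16$ steps.

If both lists are ripe, wait for an insertion into $Z$ or a request for an extra item. Since $Z$ misses an item of $[m]$, the mean wait is at most $MW$. With probability at least $3/4-2\beta M\ge1/2$, the wait is at most $4MW$ and does not end in a forbidden request. It then either merges the lists or makes exactly one of them unripe. After exchanging names if necessary, we may assume that $X$ is ripe, and that $y$ is warm and was requested in the last $W/16$ steps.

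\emph{Step 3: merging.} During the next $W/16$ steps and before $\chi$, the item $y$ cannot reach the end of $Y$. It thus remains the extra item until it has an eligible request. Measure time from the present, and let $\sigma$ be the earliest of the next request for $y$, $\lceil1/\nu\rceil$, $\tau$ and $\chi$. Let $b$ be the expected number of times $t<\sigma$ at which $X$ is ripe.

At each such time, an unripe stretch begins with probability at most $p_x$. The part of that stretch before $\sigma$ ends within $k-1$ further requests for the same item, and so has mean length at most $k/p_x$. Hence $\E\sigma\le(k+1)b$. Since $y$ is warm, $\nu\le Cp_y$, and
\[
1\le(p_y+\nu)\E\sigma+\PP(\sigma=\min\{\tau,\chi\})\le Cp_yb+\PP(\sigma=\min\{\tau,\chi\}).
\]
Here $p_yb$ is the probability that request $\sigma$ is for $y$ and finds $X$ ripe. So with probability at least $c$, either this happens or success is declared. Such a request either merges the lists or leaves $X$ unchanged. Repeat this $k$ times. The last request for $y$ is eligible and merges the lists.

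Combining the three steps with \eqref{eq:chi} gives $\PP(\tau\le CW)\ge c$ for large $m$, from every such pair $X,Y$. By repetition, $\PP(\tau>CrW)\le e^{-r}$ for integers $r\ge1$. Join arbitrary level-$l$ lists by $m$ such pairs, as in the proof of Theorem~\ref{thm:main}. A union bound shows that level $l$ merges within $CW\ln(2m)$ steps with probability at least $1-1/(4k)$. Treating the $k$ levels in turn, and using $W\le2/p_m$, completes the proof.
\end{IEEEproof}

\end{document}
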